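\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Th}{\mathcal T_h}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inv}{inv}

\begin{document}

\title[Square-root representation of FE functions]{A Lipschitz activation that represents Lagrange finite element functions with a square-root number of neurons on every simplicial mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Lagrange finite element space of degree $p$ on a conforming simplicial mesh in $\R^d$, with $c$ elements and $N$ degrees of freedom. We construct one $1$-Lipschitz activation function, independent of $d$, $p$ and the mesh, with which every function in this space is represented exactly by a network with $O(d)$ hidden layers, $O_d(\sqrt N)$ neurons and $O_d(N)$ parameters. No shape regularity, valence bound or convexity is assumed, and $c$ may be much larger than $N$. For fixed $d$, both counts have optimal order. The activation is specially designed, and the magnitude of the weights is not controlled. A special activation is necessary in high dimensions: the neuron bound fails for every finite set of piecewise rational activations when $d\ge4$, and for all activations with finite one-sided derivatives when $d\ge5$. We also give two shallower networks for arbitrary meshes. With ReLU powers, the floor function and the reciprocal, an absolutely bounded depth and $O_d(\sqrt{c+N})$ neurons suffice. With ReLU powers and the step function, two hidden layers and $O_d(c+\sqrt N)$ neurons suffice, which for $d\ge2$ is the optimal worst-case order for such networks.
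\end{abstract}

\maketitle

\section{Introduction}

Universal approximation theorems do not say how large a network must be. Finite element spaces give a precise form to this question, since their dimension is known and one can ask for exact equality. A fully connected layer of width $n$ carries about $n^2$ weights. A space of dimension $N$ could therefore conceivably be represented with about $\sqrt N$ neurons. The obstacle is the mesh. The network has to reproduce a kink along every facet, and an unstructured mesh may have many more facets than degrees of freedom.

Exact representations have been studied from several directions. He, Li, Xu and Zheng \cite{HLXZ} treated linear elements with ReLU networks, and Longo et al.\ \cite{Longo} removed the convexity assumption on vertex patches from their size bound. He and Xu \cite{HeXu} reached every polynomial degree using ReLU and its square. Opschoor and Schwab \cite{OS} did so with size proportional to $N$ on shape-regular meshes. Our starting point is the element-by-element network of Hao, Huang and Yi \cite{HHY},
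\begin{equation}\label{eq:HHY}
\bigl[d,\ (c(d+1),\sigma_1),\ (c\,2^pn_{\rm loc},\sigma_p),\ c\,n_{\rm loc},\ (2c,\sigma_c),\ (4c,\sigma_2),\ 1\bigr].
\end{equation}
Here $c$ is the number of elements, $n_{\rm loc}=\binom{p+d}{d}$, and a pair $(n,\tau)$ stands for $n$ neurons with activation $\tau$. The function $\sigma_k$ is $\operatorname{ReLU}^k$, while the cell activation $\sigma_c$ is a step function. Their network also divides by the number of elements containing the input.

The depth of \eqref{eq:HHY} has since been reduced. Hu, Jin and Xu \cite{HJX} use two hidden layers with a step activation and at least $c\,n_{\rm loc}$ neurons. Brunck et al.\ \cite{Brunck} proved that two hidden ReLU layers represent every continuous piecewise linear function. Building on this, Hu and Xu \cite{HuXu} showed that $\min\{d,p+1,3\}$ is the optimal depth for continuous piecewise polynomials and positive ReLU powers. On convex domains their three-layer network has $N$ neurons in the last layer and $O_{d,\Delta}(N)$ nonzero parameters, where $\Delta$ is the largest number of elements at a vertex. All these finite element constructions use a number of neurons of order at least $N$. In one dimension, Daubechies et al.\ \cite{DDFHP} showed how to use dense layers efficiently for linear splines. Specially designed activations are known to give approximation to any accuracy at a fixed size \cite{MP,Yarotsky}, but those results do not give equality.

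In this paper we reach $\sqrt N$ on every mesh. We construct a single $1$-Lipschitz function $\sigma$ such that each Lagrange finite element function is realized by the architecture
\begin{equation}\label{eq:main}
\bigl[d,\ \underbrace{(n,\sigma),\dots,(n,\sigma)}_{L},\ 1\bigr],
\qquad n\le C_d\sqrt N,\quad L\le C_0\,d ,
\end{equation}
where $C_0$ is an absolute constant and $C_d$ depends only on $d$. The results are as follows.
\begin{enumerate}
\item The representation \eqref{eq:main} holds for every conforming simplicial mesh and every degree (Theorem~\ref{thm:main}). It has $O_d(N)$ parameters, even if zero weights are counted. The number of elements does not enter the bounds.
\item With ReLU powers, the floor function and the reciprocal, $O_d(\sqrt{c+N})$ neurons suffice at a depth independent of $d$ (Theorem~\ref{thm:const}).
\item With ReLU powers and the step function, the activation types of \eqref{eq:HHY} and of \cite{HJX}, two hidden layers and $O_d(c+\sqrt N)$ neurons suffice (Theorem~\ref{thm:two}).
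\item The counts in (1) have optimal order, and the count in (3) has optimal worst-case order for its depth and activations when $d\ge2$. The neuron bound in (1) is impossible for finite sets of piecewise rational activations if $d\ge4$, and for activations with finite one-sided derivatives if $d\ge5$ (Theorem~\ref{thm:lower}).
\end{enumerate}
These results concern expressive power. The networks in (1) and (2) are deeper than \eqref{eq:HHY}, their constants are large, and they store combinatorial information in very large weights. In all three constructions some hidden weights depend on the represented function. This cannot be avoided, because a fixed set of hidden features spanning the space must have at least $N$ members.

Section~\ref{sec:net} contains the constructions, and Section~\ref{sec:opt} the lower bounds. Section~\ref{sec:con} lists the questions that remain.

\section{Mesh-induced networks of square-root width}\label{sec:net}

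The network finds an element containing the input one vertex at a time. Each step requires only a finite table of integers and the exact coordinates of the vertices already found. Integer tables will cost $O(1)$ neurons, and a table of $N$ real numbers will cost $O(\sqrt N)$. We first describe the geometry and the modules, then treat linear elements, and then pass to higher order.

\subsection{Lagrange finite element spaces and mesh faces}

Let $\Th$ be a set of $c$ closed nondegenerate $d$-simplices in $\R^d$, any two of which are disjoint or meet in a common face. Let $\Omega$ be their union. Nothing else is assumed. For $p\ge1$ put
\[
V_h^p=\{v\in C(\Omega): v|_K\in P_p\ \text{for all }K\in\Th\},\qquad N=\dim V_h^p,
\]
where $P_p$ denotes the polynomials of total degree at most $p$. We identify a face with its set of vertices, and count $\emptyset$ as a face. The $f_j$ faces with $j$ vertices are numbered $1,\dots,f_j$, and $\#F$ is the number of $F$. Counting Lagrange nodes face by face gives
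\begin{equation}\label{eq:dim}
N=\sum_{j=1}^{d+1}f_j\binom{p-1}{j-1}.
\end{equation}
The star $\St(F)$ is the union of the elements containing $F$. In particular $\St(\emptyset)=\Omega$.

Write $D=d+1$ and $\hat x=(x,1)\in\R^D$. Let $M_F$ be the matrix with columns $\hat a$, $a\in F$, in the order of the vertex numbers. Define
\[
A_F=(M_F^\top M_F)^{-1}M_F^\top,\qquad \Pi_F=I-M_FA_F,\qquad
\lambda^F(x)=A_F\hat x,\qquad y_F(x)=\Pi_F\hat x ,
\]
with $\Pi_\emptyset=I$. Thus $\Pi_F$ is the orthogonal projection with kernel $\operatorname{span}\{\hat a:a\in F\}$. On $\conv F$, the entries of $\lambda^F$ are the barycentric coordinates. If $x\in\St(F)$ and $y_F(x)=0$, then $x\in\conv F$.

For $F\subset G$, let $\lambda^{F,G}=A_GM_F\lambda^F$. This is the vector $\lambda^F$ padded with zeros, and it is zero if $F=\emptyset$. From $\hat x=M_F\lambda^F+y_F$ we obtain
\begin{equation}\label{eq:step}
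y_G=\Pi_Gy_F,\qquad \lambda^G=\lambda^{F,G}+A_Gy_F .
\end{equation}
Where $y_F(x)\ne0$, put $z_F(x)=y_F(x)/|y_F(x)|_1$.

The next lemma says that an approximate value of $z_F(x)$ determines one more vertex. Locating a point by alternating a grid search with a reduction of dimension goes back to Meyer auf der Heide \cite{MadH}, who used it for hyperplane arrangements.

\begin{lemma}\label{lem:next}
There is $\delta>0$, depending on the mesh, with the following property. Let $F$ be a face with $|F|\le d$. Let $X\subset\St(F)$ be a nonempty set on which $y_F\ne0$, and suppose that $z_F(X)$ has diameter at most $\delta$ in the maximum norm. Then $X\subset\St(G)$ for some face $G\supset F$ with $|G|=|F|+1$.
\end{lemma}

\begin{proof}
For an element $K\supset F$, the vectors $\Pi_F\hat a$, $a\in K\setminus F$, are linearly independent. Let $\Gamma_K$ be the closed cone they generate. Write $y\in\Gamma_K$ as $\sum_a\mu_a\Pi_F\hat a$, where $\mu_a\ge0$ and $\mu_a=0$ for $a\notin K\setminus F$.

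These coefficients do not depend on $K$. Indeed, suppose that $y\in\Gamma_{K'}$ has coefficients $\mu'_a$ as well. Then there are $\gamma_a,\gamma_a'\ge0$, $a\in F$, such that
\[
\sum_a\mu_a\hat a+\sum_{a\in F}\gamma_a\hat a=\sum_a\mu'_a\hat a+\sum_{a\in F}\gamma'_a\hat a .
\]
If the last coordinate is zero, all coefficients vanish. Otherwise we divide by it and obtain a point of $K\cap K'$. By conformity its barycentric coordinates in $K$ and $K'$ agree, so $\mu=\mu'$.

Hence each $\mu_a$ is a continuous function on $\bigcup_{K\supset F}\Gamma_K$. The relatively open sets $\{\mu_a>0\}$ cover the compact part of this union where $|y|_1=1$. Choose $\delta$ smaller than a Lebesgue number of this cover, for each of the finitely many $F$. Then $\mu_a>0$ on $z_F(X)$ for some vertex $a$. If $x\in X$ lies in an element $K\supset F$, then $z_F(x)\in\Gamma_K$, and so $a\in K\setminus F$. Take $G=F\cup\{a\}$.
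\end{proof}

\subsection{Network modules and the activation function}

It is convenient to work first with gates having two inputs. Let $\omega(t)=\operatorname{dist}(t,\Z)$. Take one of the functions
\[
t^k\quad(k\ge2),\qquad 1/t,\qquad \omega(t),
\]
restrict it to a nondegenerate compact interval with rational endpoints, and extend it continuously by constants. For $1/t$, the interval must lie in $(0,\infty)$. This gives a countable family $\mathcal D$ of bounded Lipschitz functions. For $\tau\in\mathcal D$ set
\[
T_\tau(a,r)=r\,\tau(a/r)\quad(r>0),\qquad T_\tau(a,r)=0\quad(r\le0).
\]

A \emph{circuit} is a finite sequence of gates. Each gate applies $\sigma_1$ or some $T_\tau$ to affine combinations of the inputs and of earlier gates. The outputs are also affine combinations. The size is the number of gates, and the depth is the length of the longest chain of gates. \emph{Bounded depth} means depth at most an absolute constant.

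Circuits compute continuous functions, and $T_\tau(\cdot,1)=\tau$. All gates are positively homogeneous of degree one. Suppose that a circuit computes $\Psi(\xi)$, and replace each bias $b$ by $br$, where $r$ is a new input. The resulting circuit has the same size and depth, and computes a function $\Psi^{\rm hom}$ with
\begin{equation}\label{eq:hom}
\Psi^{\rm hom}(\xi;r)=r\,\Psi(\xi/r)\quad(r>0),\qquad \Psi^{\rm hom}(0;0)=0 .
\end{equation}

In the following lemma, part (b) is G\"odel's coding of finite sequences by the Chinese remainder theorem. Part (c) uses the splitting of Paterson and Stockmeyer \cite{PS}.

\begin{lemma}\label{lem:mod}
The following maps are computed by circuits of bounded depth.
\begin{enumerate}
\item[(a)] A quotient of polynomials, on a compact set where the denominator is positive. The size depends only on the degrees and the number of variables.
\item[(b)] Any map from a finite subset of $\Z^s$ to $\Z$. One gate suffices.
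\item[(c)] The map $(i,\xi)\mapsto\rho_i(\xi)$, for $i\in\{1,\dots,f\}$ and $\xi$ in a bounded subset of $\R^s$. Here $0\le s\le d$, and $\rho_1,\dots,\rho_f$ are real polynomials of degree less than $e$ in each variable. The size is $O_d(\sqrt{fe^s})$.
\end{enumerate}
\end{lemma}

For $s=0$, part (c) reads one entry from a table of $f$ real numbers.

\begin{proof}
(a) Every polynomial is a linear combination of powers of affine functions. Compute the numerator and the denominator in this way, take a reciprocal, and multiply.

(b) An affine map sends the finite set injectively into some $\{1,\dots,n\}$. After adding a constant to the values, we must produce given integers $\varphi_i\ge0$. Choose a positive multiple $B$ of $n!$ with $B\ge\max_i\varphi_i$, and put $m_i=1+2iB$. A prime dividing $m_i$ and $m_j$, $i\ne j$, would divide $2(i-j)B$, hence $2B$, which is impossible. So the $m_i$ are pairwise coprime, and there is an integer $A\ge1$ with $A\equiv\varphi_i\pmod{m_i}$ for all $i$ that occur. Since $\varphi_i<m_i/2$,
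\[
\varphi_i=m_i\,\omega(A/m_i)=T_\tau(A,1+2iB),
\]
where $\tau=\omega$ on $[0,A]$.

(c) Put $n=\lceil\sqrt f\rceil$ and $m=\lceil\sqrt e\rceil$. Using (b), convert $i$ injectively into a pair $(i_1,i_2)\in\{1,\dots,n\}^2$. On the integers, $\chi_j(t)=\sigma_1(1-|t-j|)$ is the indicator of $t=j$. For $1\le j,j'\le n$ and $\beta,\gamma\in\{0,\dots,m-1\}^s$, form
\[
X_{j,\beta}=\chi_j(i_1)\,\xi^\beta,\qquad Y_{j',\gamma}=\chi_{j'}(i_2)\,\xi^{m\gamma}.
\]
The univariate powers take at most $2sm$ gates. Each displayed product then takes $O_d(1)$ gates by (a). Let $C_{j',\gamma}^{j,\beta}$ be the coefficient of $\xi^{\beta+m\gamma}$ in the polynomial numbered $(j,j')$, or zero if that pair is unused. Then
\[
\rho_i(\xi)=\sum_{j',\gamma}Y_{j',\gamma}\Bigl(\sum_{j,\beta}C_{j',\gamma}^{j,\beta}X_{j,\beta}\Bigr).
\]
The inner sums need no gates, so only $nm^s$ further products are required. The size is $O_d(nm^s)=O_d(\sqrt{fe^s})$.
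\end{proof}

We now convert circuits into ordinary networks. Put $\inv(t)=1/t$ for $t\neq0$ and $\inv(0)=0$, and let
\[
\mathcal E=\{\sigma_1,\sigma_2,\dots\}\cup\{\lfloor\cdot\rfloor,\ \inv\}.
\]
The device of storing countably many functions in one activation, used in Step 3 below, is taken from Maiorov and Pinkus \cite{MP}.

\begin{lemma}\label{lem:act}
There is a $1$-Lipschitz function $\sigma:\R\to\R$, equal to $\operatorname{ReLU}$ outside $(-1,0)$, with the following property. On any compact subset of $\R^d$, a circuit of size $S$ and depth $L\ge1$ is realized exactly by a layered $\sigma$-network of width $O(S+d)$ with $O(L)$ hidden layers. The same holds with activations from $\mathcal E$ in place of $\sigma$. The implied constants are absolute.
\end{lemma}

\begin{proof}
A bounded signal can be carried through a layer by one ReLU neuron with a large bias. It therefore suffices to realize each gate with $O(1)$ neurons. For $\mathcal E$, use
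\[
T_\tau(a,r)=\sigma_1(r)\,\tau\bigl(a\inv(\sigma_1(r))\bigr),\qquad
t^k=\sigma_k(t)+(-1)^k\sigma_k(-t),\qquad \omega(t)=\bigl|t-\lfloor t+\tfrac12\rfloor\bigr| .
\]
Products are differences of squares, and ReLU neurons truncate an argument to an interval. We turn to $\sigma$.

\emph{Step 1: normalization.} Let $[\alpha,\beta]$ be the interval belonging to $\tau$. Replace $r$ by $\sigma_1(r)$ and truncate $a$ to $[\alpha r,\beta r]$. Then replace $a$ by $r+(a-\alpha r)/(\beta-\alpha)$. After an affine change of the values of $\tau$, it remains to compute
\[
r\,\tilde\tau(a/r)\qquad\text{for }0\le r\le a\le2r,
\]
where $\tilde\tau:[1,2]\to[1,2]$ is Lipschitz and the value at $r=0$ is zero.

\emph{Step 2: self-similar activations.} For a Lipschitz function $g$ on $[1,32]$, define
\[
g^\sharp(t)=s\,g(t/s)\qquad\text{for }t\in[s,32s],\quad s\in\{64^j:j\in\Z\}.
\]
Interpolate affinely on the gaps $[32s,64s]$, and put $g^\sharp=0$ on $(-\infty,0]$. This function is Lipschitz on $[1,64]$ and satisfies $g^\sharp(64t)=64g^\sharp(t)$. Hence it is Lipschitz on $\R$. Take
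\[
g_0(t)=1,\qquad g_1(t)=\log_2t,\qquad g_2(t)=\log_2\tilde\tau\bigl(2^{\min\{t,2\}-1}\bigr),\qquad g_3(t)=2^{t-1},
\]
and set
\[
H(a,r)=g_3^\sharp\Bigl(g_0^\sharp(r)+g_1^\sharp(r)+g_2^\sharp\bigl(g_0^\sharp(r)+g_1^\sharp(a)-g_1^\sharp(r)\bigr)\Bigr).
\]
Suppose that $r\in[s,16s]$, so that $a\in[s,32s]$. The argument of $g_2^\sharp$ is $s(1+\log_2(a/r))\in[s,2s]$, and its value is $s\log_2\tilde\tau(a/r)$. The argument of $g_3^\sharp$ is therefore
\[
s\bigl(1+\log_2(r\tilde\tau(a/r)/s)\bigr)\in[s,6s].
\]
Thus $H(a,r)=r\tilde\tau(a/r)$ whenever $r\in\bigcup_s[s,16s]$.

Choose a Lipschitz function $g_4$ on $[1,32]$ that equals $2t$ on $[3/2,12]$ and vanishes at $1$ and on $[16,32]$. We claim that
\begin{equation}\label{eq:glue}
r\tilde\tau(a/r)=\max\Bigl\{\min\{H(a,r),g_4^\sharp(r)\},\ \tfrac18\min\{H(8a,8r),g_4^\sharp(8r)\}\Bigr\}.
\end{equation}
Both sides vanish at $r=0$, so let $r>0$. The left side lies in $[r,2r]$. The first minimum never exceeds it, because $g_4^\sharp(r)=0$ outside $\bigcup_s[s,16s]$. It equals the left side if $r\in\bigcup_s[3s/2,12s]$. The same statements hold for the second term with $8r$ in place of $r$. At least one of $r$ and $8r$ belongs to $\bigcup_s[3s/2,12s]$, which proves \eqref{eq:glue}.

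\emph{Step 3: one activation.} As $\tau$ ranges over $\mathcal D$, Steps 1 and 2 use countably many Lipschitz activations $\phi$, including ReLU. Enumerate the pairs $(\phi,m)$ with $m\in\mathbb N$, and assign to them disjoint nondegenerate closed intervals in $(-1,0)$. On the middle third of the interval for $(\phi,m)$, set $\sigma=\eta\,\phi\circ\ell$. Here $\ell$ maps that middle third affinely onto $[-m,m]$, and $\eta>0$. On the outer thirds, interpolate affinely to the value zero at the endpoints. Choose $\eta$ so small that $\sigma$ is $1$-Lipschitz on the interval. Elsewhere set $\sigma=\operatorname{ReLU}$.

Then $\sigma$ is $1$-Lipschitz, and one $\sigma$-neuron reproduces any $\phi$ on any bounded interval. All signals in the network of Steps 1 and 2 are continuous, hence bounded on compact sets. So every neuron can be replaced by a $\sigma$-neuron.
\end{proof}

From now on, $\sigma$ denotes this fixed function.

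\subsection{Network architecture for linear Lagrange elements}

\begin{proposition}\label{prop:lin}
Every $u_h\in V_h^1$ is represented exactly on $\Omega$ by a $\sigma$-network with $O(d)$ hidden layers and width $O_d(\sqrt N)$, where $N$ is the number of vertices.
\end{proposition}

We first prove an assembly lemma that will serve for all degrees.

\begin{lemma}\label{lem:asm}
Let $u_h\in V_h^p$. Suppose that functions $q_F:\Omega\to\R$, indexed by the faces, satisfy the following conditions.
\begin{enumerate}
\item[(H1)] $q_\emptyset=0$, and $q_F=u_h$ on $\conv F$.
\item[(H2)] Whenever $F\subset G$ and $|G|=|F|+1$,
\[
q_G(x)-q_F(x)=b_{F,G}(x)\cdot y_F(x)\qquad(x\in\Omega).
\]
For each value of $|F|$, the map $(x,\#F,\#G)\mapsto b_{F,G}(x)$ is computed by a circuit of bounded depth and size $O_d(\sqrt N)$.
\end{enumerate}
Then $u_h$ is computed on $\Omega$ by a circuit of depth $O(d)$ and size $O_d(\sqrt N)$.
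\end{lemma}

\begin{proof}
Fix $R\ge\sqrt D$ such that $|\hat x|_1\le R$ on $\Omega$. For $k=D,D-1,\dots,0$ we construct a circuit $\mathcal C_k$ such that
\begin{equation}\label{eq:inv}
\mathcal C_k\bigl(x,\#F,\kappa y_F(x)\bigr)=\kappa\bigl(u_h(x)-q_F(x)\bigr)
\end{equation}
whenever $|F|=k$, $x\in\St(F)$, $\kappa>0$ and $|\kappa y_F(x)|_1\le R$. Then $u_h(x)=\mathcal C_0(x,\#\emptyset,\hat x)$. By (H1) we may take $\mathcal C_D=0$. Assume that $\mathcal C_{k+1}$ has been built.

\emph{Step 1: choosing the next face.} We use shifted grids, as in Kolmogorov's superposition theorem \cite{Kol}. Let $\varepsilon\in\{0,\frac14,\frac12,\frac34\}^D$. For $|F|=k$ and $\nu\in\Z^D$, consider the set
\[
\bigl\{x\in\St(F): y_F(x)\ne0,\ \lfloor z_F(x)/\delta+\varepsilon\rfloor=\nu\bigr\},
\]
where the floor is taken componentwise. Only finitely many of these sets are nonempty. For each nonempty one, Lemma~\ref{lem:next} provides a face $G\supset F$ with $k+1$ vertices whose star contains it. For each $\varepsilon$, the table $(\#F,\nu)\mapsto\#G$ costs one gate.

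\emph{Step 2: the branches.} On inputs $(x,\#F,z)$ with $|z|_1=1$, the branch $\varepsilon$ computes
\[
t=z/\delta+\varepsilon,\qquad \nu_l=t_l-\omega(t_l),\qquad
\gamma_\varepsilon=\prod_{l=1}^D\sigma_1\bigl(1-4\omega(t_l-\tfrac14)\bigr).
\]
Each factor of $\gamma_\varepsilon$ is a periodic hat function, positive exactly when the fractional part of $t_l$ lies in $(0,\frac12)$. Its four shifts sum to one. Hence
\begin{equation}\label{eq:pu}
\sum_\varepsilon\gamma_\varepsilon=1,\qquad\text{and}\qquad \nu=\lfloor t\rfloor\quad\text{if }\gamma_\varepsilon\ne0 .
\end{equation}
The branch feeds $(\#F,\nu)$ to the table of Step 1 and obtains $\#G$. It finds the numbers of the vertices of $G$ by Lemma~\ref{lem:mod}(b), their coordinates by Lemma~\ref{lem:mod}(c), and $\Pi_Gz$ by Lemma~\ref{lem:mod}(a). The denominator is the positive Gram determinant of $M_G$. Since $f_1\le N$, this takes $O_d(\sqrt N)$ gates. The branch returns
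\[
\Psi_\varepsilon=b_{F,G}(x)\cdot z+\mathcal C_{k+1}(x,\#G,\Pi_Gz).
\]
If $\gamma_\varepsilon=0$, these modules may receive inputs for which they were not designed. Their outputs are still bounded, because circuits are continuous and $(x,\#F,z)$ ranges over a compact set. By Lemma~\ref{lem:mod}(a) we can therefore form
\[
\Psi(x,\#F,z)=\sum_\varepsilon\gamma_\varepsilon\Psi_\varepsilon
\]
exactly on that set.

Now let $x\in\St(F)$ with $y_F(x)\ne0$. Put $\kappa'=1/|y_F(x)|_1$ and $z=\kappa'y_F(x)$. In a branch with $\gamma_\varepsilon\ne0$, we have $x\in\St(G)$ by \eqref{eq:pu} and Step 1. Also $\Pi_Gz=\kappa'y_G(x)$ by \eqref{eq:step}, and $|\Pi_Gz|_1\le\sqrt D$. Condition (H2) and the induction hypothesis give
\[
\Psi_\varepsilon=\kappa'(q_G-q_F)(x)+\kappa'(u_h-q_G)(x).
\]
This value does not depend on $\varepsilon$, so
\begin{equation}\label{eq:Psi}
\Psi\bigl(x,\#F,z_F(x)\bigr)=\frac{u_h(x)-q_F(x)}{|y_F(x)|_1}.
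\end{equation}

\emph{Step 3: removing the normalization.} The direction $z_F$ is in general discontinuous along $F$, so a circuit cannot compute it. We use \eqref{eq:hom} instead and define
\[
\mathcal C_k(x,\#F,y)=\Psi^{\rm hom}(rx,\ r\,\#F,\ y;\ r),\qquad r=|y|_1 .
\]
The products $rx$ and $r\,\#F$ are computed exactly for $r\le R$. Let $y=\kappa y_F(x)$. If $y\ne0$, the output is $r\Psi(x,\#F,z_F(x))$, and \eqref{eq:inv} follows from \eqref{eq:Psi}. If $y=0$, the output is zero. In that case $x\in\conv F$, and \eqref{eq:inv} follows from (H1).

Each level adds a bounded depth. The sizes satisfy $S_D=0$ and $S_k\le4^DS_{k+1}+O_d(\sqrt N)$. There are $D$ levels, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Let $\boldsymbol u_F$ be the vector of the values $u_h(a)$, $a\in F$, and put $q_F=\boldsymbol u_F\cdot\lambda^F$. Then (H1) holds. By \eqref{eq:step}, the identity in (H2) holds with $b_{F,G}=A_G^\top\boldsymbol u_G$. This is a fixed rational function of the coordinates and nodal values of the vertices of $G$. Lemma~\ref{lem:mod} computes it from $\#G$ with $O_d(\sqrt N)$ gates and bounded depth. Apply Lemmas~\ref{lem:asm} and~\ref{lem:act}.
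\end{proof}

\begin{example}
On a triangulation, the first level finds a vertex whose patch contains $x$. The second uses the direction from that vertex to $x$ to find an edge whose star contains $x$. The third decides on which side of that edge $x$ lies. Thin triangles and vertices of high valence make $\delta$ smaller and the integer tables longer, but each such table still occupies one gate.
\end{example}

\subsection{Network architecture for higher-order Lagrange elements}

\begin{theorem}\label{thm:main}
Let $\sigma$ be the function of Lemma~\ref{lem:act}. There are an absolute constant $C_0$ and constants $C_d$ with the following property. For all $d,p\ge1$, every conforming simplicial mesh $\Th$ in $\R^d$ and every $u_h\in V_h^p$, there is a network $u_\theta$ with architecture \eqref{eq:main} such that
\[
u_\theta(x)=u_h(x)\qquad\text{for all }x\in\Omega .
\]
In particular, it has $O_d(\sqrt N)$ neurons and $O_d(N)$ weights and biases. The same bounds hold with activations from $\mathcal E$ in place of $\sigma$.
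\end{theorem}

Only the functions $q_F$ have to be changed. We use a variant of the geometric decomposition of Lagrange elements \cite{AFW}. Let $\Phi_a\in V_h^1$ be the hat function of the vertex $a$. For a nonempty face $E$, let $\xi^E(x)$ consist of the first $|E|-1$ entries of $\lambda^E(x)$. These are affine functions on $\R^d$ that form a coordinate system on $\conv E$.

\begin{lemma}\label{lem:dec}
Every $u_h\in V_h^p$ can be written as
\begin{equation}\label{eq:dec}
u_h(x)=\sum_{E\ne\emptyset}R_E(x)\prod_{a\in E}\Phi_a(x),\qquad R_E(x)=\rho_E(\xi^E(x)),
\end{equation}
where $\rho_E$ is a polynomial of degree at most $p-|E|$, and $\rho_E=0$ if $|E|>p$.
\end{lemma}

\begin{proof}
Suppose that $v\in V_h^p$ vanishes on all faces with fewer than $j$ vertices. For $j=1$ this is no condition. On a face $E$ with $j$ vertices, $v$ is a polynomial vanishing on the relative boundary. So it equals $\rho_E(\xi^E)\prod_{a\in E}\Phi_a$ there, with $\rho_E$ as stated. This product belongs to $V_h^p$ and vanishes on every face that does not contain $E$. Subtracting these products for all $E$ with $|E|=j$ leaves a function that vanishes on all faces with at most $j$ vertices. Apply this for $j=1,\dots,D$.
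\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
Q_G(\lambda;x)=\sum_{\emptyset\ne E\subset G}R_E(x)\prod_{a\in E}\lambda_a,\qquad q_G(x)=Q_G(\lambda^G(x);x).
\]
Condition (H1) follows from \eqref{eq:dec}. For $F\subset G$ we have $q_F(x)=Q_G(\lambda^{F,G}(x);x)$. By \eqref{eq:step}, the identity in (H2) therefore holds with
\begin{equation}\label{eq:b}
b_{F,G}(x)=A_G^\top\int_0^1\nabla_\lambda Q_G\bigl((1-t)\lambda^{F,G}(x)+t\lambda^G(x);x\bigr)\,dt .
\end{equation}
The right side is a rational function of $x$, the vertex coordinates of $F$ and $G$, and the numbers $R_E(x)$ with $E\subset G$. This rational function depends only on $d$ and $|G|$. Its denominator is a product of Gram determinants. The vertex coordinates are read as before, so it remains to compute the $R_E(x)$.

Fix a subset of $j\le p$ positions in the vertex list of $G$, and let $E$ be the corresponding face. Lemma~\ref{lem:mod} yields $\#E$ from $\#G$, and then $\xi^E(x)$, with $O_d(\sqrt N)$ gates. Now apply Lemma~\ref{lem:mod}(c) to all the polynomials $\rho_E$ with $|E|=j$, taking $f=f_j$, $s=j-1$ and $e=p-j+1$. By \eqref{eq:dim},
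\[
fe^s=f_j(p-j+1)^{j-1}\le(j-1)!\,f_j\binom{p-1}{j-1}\le d!\,N .
\]
So $R_E(x)$ costs $O_d(\sqrt N)$ gates at bounded depth, uniformly in $p$. There are fewer than $2^D$ subsets of positions, and they are treated in parallel. This proves (H2). Lemmas~\ref{lem:asm} and~\ref{lem:act} complete the proof.
\end{proof}

\subsection{Shallower architectures}

If the width may also depend on $c$, the successive choices of vertices can be made in parallel.

\begin{theorem}\label{thm:const}
On every conforming simplicial mesh, each $u_h\in V_h^p$ is represented exactly on $\Omega$ by a network with activations from $\mathcal E$, an absolutely bounded number of hidden layers and $O_d(\sqrt{c+N})$ neurons. If $p>d$, this count is $O_d(\sqrt N)$.
\end{theorem}

\begin{proof}
The function $\sigma_1(t)\inv(\sigma_1(t))$ is the indicator of $t>0$. So comparisons, equality tests and conjunctions each cost $O(1)$ neurons. It suffices to compute $\#K$ for an element $K\ni x$. Indeed, $u_h(x)=q_K(x)$, and the modules used for \eqref{eq:b} evaluate $q_K(x)$ with $O_d(\sqrt N)$ neurons at bounded depth. We may assume $c\ge2$.

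Call a face \emph{heavy} if it lies in more than $\sqrt c$ elements, and \emph{light} otherwise. The empty face is heavy and the elements are light. There are $2^Dc$ pairs consisting of an element and one of its faces, so at most $2^D\sqrt c$ faces are heavy.

For each light face, list the elements containing it. Pack these lists into bins without splitting them, closing a bin once it has at least $\sqrt c$ entries. This gives $O_d(\sqrt c)$ bins with at most $2\sqrt c$ entries each. Pad them to equal length by repetition. Let $\beta(G)\ge1$ be the number of the bin of a light face $G$, and put $\beta(G)=0$ for heavy $G$.

For every heavy $F$, in parallel, compute $z=y_F\inv(|y_F|_1)$, the vector $\lfloor z/\delta\rfloor$ and the indicator of $y_F\ne0$. By Lemma~\ref{lem:next}, an integer table assigns to these data a face $G_F(x)\supset F$ with one more vertex, such that
\[
x\in\St(F)\quad\Longrightarrow\quad x\in\St(G_F(x)).
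\]
If $y_F=0$, or if the data arise from no point of $\St(F)$, any such face may be chosen. Start from $\emptyset$ and apply $F\mapsto G_F(x)$ until a light face $G$ is reached. Then $x\in\St(G)$, and
\[
\beta(G)=\sum_{F_0\subset\dots\subset F_j}\beta\bigl(G_{F_j}(x)\bigr)\,
\mathbf 1\bigl[G_{F_i}(x)=F_{i+1}\text{ for all }i<j\bigr].
\]
The sum runs over all $j\ge0$ and all chains of heavy faces with $|F_i|=i$. There are $O_d(\sqrt c)$ such chains, and they are tested in parallel.

Let $\chi_j$ be the indicator of $\beta(G)=j$, and let $K(j,i)$ be entry $i$ of bin $j$. Compute all products $\chi_j\hat x$. The barycentric coordinates of $x$ in entry $i$ of the selected bin are the linear combinations $\sum_jA_{K(j,i)}(\chi_j\hat x)$. Let $e_i\in\{0,1\}$ indicate that they are all nonnegative. Some $e_i$ equals one, and the first such index is
\[
\sum_i i\,\sigma_1\Bigl(e_i-\sum_{i'<i}e_{i'}\Bigr).
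\]
An integer table converts this index and $\beta(G)$ into $\#K$. The search uses $O_d(\sqrt c)$ neurons at bounded depth. Finally, $c\le N$ for $p>d$ by \eqref{eq:dim}.
\end{proof}

Our last construction uses only the activation types of \eqref{eq:HHY}, and no division. Let $\sigma_0$ be the indicator function of $(0,\infty)$.

\begin{theorem}\label{thm:two}
Let $k,m\ge1$ be integers with $km\ge p$. On every conforming simplicial mesh, each $u_h\in V_h^p$ is represented exactly on $\Omega$ by the architecture
\[
\Bigl[d,\ \ (2(d+1)c,\sigma_0)\oplus\bigl(\tbinom{m+d}{d},\sigma_m\bigr),\ \ (2^{d+3}k^dc,\sigma_k),\ \ 1\Bigr],
\]
where $\oplus$ joins two groups of neurons in one layer. For suitable $k,m\le p$, it has $O_d(c+\sqrt N)$ neurons and $O_d(c\,n_{\rm loc})$ nonzero parameters.
\end{theorem}

\begin{proof}
Fr\"oberg, Ottaviani and Shapiro \cite{FOS} proved that, for $k\ge2$, a generic complex form of degree $km$ in $d+1$ variables is a sum of at most $k^d$ $k$th powers of forms of degree $m$. For $k=1$ this is trivial. Hence the map $(g_j)\mapsto\sum_jg_j^k$ from $(P_m)^{k^d}$ to $P_{km}$ has a surjective differential at some complex point. The relevant minor is a nonzero polynomial, so the same holds at some real point. The real image therefore contains a neighborhood of some polynomial $v_0$. Following \cite{BT}, write $v=((v_0+\epsilon v)-v_0)/\epsilon$ with $\epsilon$ small. It follows that every real $v\in P_{km}$ is a linear combination of $2k^d$ powers $g^k$ with real $g\in P_m$.

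The $m$th powers of the affine functions that are positive on $\Omega$ span $P_m$, since these functions form a nonempty open set. So $\binom{m+d}d$ neurons with activation $\sigma_m$, shared by all elements, provide every $g\in P_m$ on $\Omega$.

We localize to relatively open faces with step functions, as in \cite{HJX}. For each nonempty face $F$, choose an element $K\supset F$ and put
\[
\pi_F=\sum_{a\in F}\bigl(1-\sigma_0(\lambda^K_a)\bigr)+\sum_{a\in K\setminus F}\bigl(\sigma_0(\lambda^K_a)+\sigma_0(-\lambda^K_a)\bigr).
\]
This is zero on the relative interior $F^\circ$ of $\conv F$, and at least one elsewhere. If $M\ge\max_\Omega|g|$, then
\[
g^k\,\mathbf 1_{F^\circ}=\sigma_k(g-M\pi_F)+(-1)^k\sigma_k(-g-M\pi_F)\qquad\text{on }\Omega .
\]
The sets $F^\circ$ partition $\Omega$, and there are fewer than $2^{d+1}c$ of them. On each of them, $u_h$ agrees with a member of $P_{km}$. This gives the stated architecture.

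Take $k=\lceil(p^d/c)^{1/(2d)}\rceil\le p$ and $m=\lceil p/k\rceil\le2p/k$. Then $ck^d+m^d=O_d(c+\sqrt{cp^d})$. For $p\ge2d$, \eqref{eq:dim} gives $N\ge c(p/2)^d/d!$. For $p<2d$, we have $\sqrt{cp^d}=O_d(c)$. This proves the neuron count. Each second-layer neuron has $O_d(m^d)$ inputs, so there are $O_d(ck^dm^d)=O_d(c\,n_{\rm loc})$ nonzero parameters.
\end{proof}

\subsection{Differentiability}

If $g$ is Lipschitz, then $\nabla g=0$ almost everywhere on the set where $\sigma$ is not differentiable at $g(x)$. Moreover $\nabla(\sigma\circ g)=\sigma'(g)\nabla g$ almost everywhere \cite{MM}. Apply this to each neuron of the $\sigma$-network in Theorem~\ref{thm:main}. It follows that backpropagation returns $\nabla u_h(x)$ for almost every $x\in\Omega$, whatever finite values are assigned to $\sigma'$ where the derivative does not exist.

\section{Optimality}\label{sec:opt}

In this section networks may have arbitrary skip connections. Unless stated otherwise, they may also have any depth. We write $U$ for the number of hidden neurons and $W$ for the number of nonzero weights and biases. Then
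\begin{equation}\label{eq:WU}
W\le\sum_{i=0}^U(d+1+i)\le\tfrac12(U+d+2)^2 .
\end{equation}

Call an activation \emph{countably Lipschitz} if $\R$ is a countable union of sets on each of which it is Lipschitz. All activations used above have this property. Call it \emph{piecewise rational} if $\R$ splits into finitely many intervals or points, on each of which it is a rational function without poles. The step function, the ReLU powers and $\inv$ are piecewise rational. This class therefore covers \eqref{eq:HHY}, including its division.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Fix a countable set of countably Lipschitz activations. For every mesh and every $p$, almost every $u_h\in V_h^p$ requires $W\ge N$ and $U\ge\sqrt{2N}-d-2$.
\item[(b)] Fix $d\ge2$ and a finite set of piecewise rational activations. There is $\gamma>0$ such that, for infinitely many $N$, some linear finite element function on an $N$-vertex mesh of a convex polytope in $\R^d$ requires
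\[
U\ge\gamma N^{\lfloor d/2\rfloor/3},\qquad W\ge\gamma N^{\lfloor d/2\rfloor/2}.
\]
\item[(c)] Fix $d\ge3$, and allow each neuron any activation with finite one-sided derivatives at every point. There is $\gamma>0$ such that, for infinitely many $N$, some linear finite element function on an $N$-vertex mesh of a convex polytope in $\R^d$ requires $U\ge\gamma N^{\lfloor(d-1)/2\rfloor/3}$.
\item[(d)] Let $d\ge2$, and suppose that no $d+1$ vertices of the mesh lie on a hyperplane. Let $c'$ be the number of $(d-2)$-dimensional faces whose relative interior lies in the interior of $\Omega$. Then some $u_h\in V_h^1$ requires at least $c'/d$ first-layer neurons in every two-hidden-layer network with activations from $\{\sigma_0,\sigma_1,\dots\}$.
\end{enumerate}
\end{theorem}

Part (a) shows that the counts in Theorem~\ref{thm:main} have optimal order. The exponents for $U$ in (b) and (c) exceed $1/2$ when $d\ge4$ and $d\ge5$, respectively. Part (b) also rules out $O_d(N)$ nonzero parameters for its activations when $d\ge6$. For generic small perturbations of fine uniform meshes, $c'$ is comparable to $c$. On those meshes, (a) and (d) match the neuron count of Theorem~\ref{thm:two}.

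\begin{proof}[Proof of (a)]
Fix an architecture, its activations and $W<N$ positions for nonzero parameters. Consider the map from these parameters to the network values at the $N$ Lagrange nodes. Cover $\R^W$ by countably many bounded sets, on each of which every preactivation at every node stays in one Lipschitz piece of its activation. The map is Lipschitz on each such set, so its image has measure zero in $\R^N$. There are countably many architectures. The bound on $U$ follows from \eqref{eq:WU}.
\end{proof}

For (b) we use the abundance of triangulations of cyclic polytopes, which goes back to Kalai \cite{Kalai}. We build the family we need from cells that can be triangulated independently, a device also used in \cite{NSW}. The elementary facts on regular subdivisions and Radon partitions can be found in \cite{DRS}. The counting argument is the one used for Vapnik--Chervonenkis bounds in \cite{GJ,BHLM}.

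\begin{proof}[Proof of (b)]
First let $d=2k$. Take the $N=2n$ vertices $(t,t^2,\dots,t^d)$ with $t\in\Z+\frac12$ and $|t|<n$. Any $d+1$ of them are affinely independent. Lift them to the heights $t^{d+2}$, and project the lower faces of the lifted convex hull. This gives a polyhedral subdivision of their convex hull.

The vertex set of a cell is the zero set, among the chosen $t$, of a polynomial $t^{d+2}-P(t)$ with $\deg P\le d$ that is nonnegative at all chosen $t$. Each full-dimensional cell thus has $d+1$ or $d+2$ vertices, and all its proper faces are simplices. If $b_0<\dots<b_k$ are even integers with $|b_j|<n$ and $\sum_jb_j=0$, then
\[
\prod_{j=0}^k\bigl((t-b_j)^2-\tfrac14\bigr)
\]
is such a polynomial, and it vanishes at $d+2$ chosen points. We may choose any positive even $b_1<\dots<b_k$ below $n/k$. So the number $m$ of cells with $d+2$ vertices is at least $\gamma_0N^k$ for large $N$, with $\gamma_0=\gamma_0(d)>0$.

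The vertex set $Z$ of such a cell has a unique affine dependence up to scaling, and its signs split $Z$ into $Z_+$ and $Z_-$. The cell has the two triangulations $\{Z\setminus\{a\}:a\in Z_\pm\}$. Neither subdivides its boundary, so independent choices give $2^m$ conforming meshes. On each mesh, let $u_h$ be the linear interpolant of the nodal values $t^{d+1}$.

Let $x_Z$ be the common point of $\conv Z_+$ and $\conv Z_-$. In one triangulation $u_h(x_Z)$ is interpolated from $Z_+$, and in the other from $Z_-$. These two values differ. Otherwise the affine dependence would annihilate $1,t,\dots,t^{d+1}$ at $d+2$ distinct points, contradicting the invertibility of the Vandermonde matrix. Choose a threshold strictly between the two values for every $Z$. Comparison with these thresholds gives $2^m$ different sign patterns at the $m$ points $x_Z$. For $d=2k+1$, take pyramids over these meshes, which adds one vertex.

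We now count the patterns that networks can produce. Below, $C$ denotes constants depending only on $d$ and the activation set. For given $U,W\ge1$, there are at most $C^U(U+d+2)^{2W}\le2^{CWU}$ choices of activations and parameter positions. Fix one of them.

Fix also an input $x_Z$ and an assignment of a rational piece to every neuron. All signals are then rational functions of the $W$ parameters. Keep them over a common denominator. Each neuron increases the degree by at most a constant factor, so all numerators and denominators have degree at most $C^U$. Consider the denominators, and the numerators of the differences between preactivations and breakpoints and between the output and the threshold. Over all inputs and assignments, these are at most $mC^U$ polynomials. Their signs determine the pieces actually used, neuron by neuron, and then the output pattern.

By Warren's theorem in the form given in \cite{GJ}, $s$ real polynomials of degree at most $e$ in $W$ variables take at most $(22es)^W$ sign vectors in $\{-,0,+\}^s$. So networks with given $U$ and $W$ produce at most $2^{C(WU+W\log m)}$ patterns.

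Suppose that each of our $2^m$ functions has a representation with $WU\le B$. By \eqref{eq:WU}, such a representation has $W\le CB^{2/3}$. Summing over the at most $B^2$ pairs $(U,W)$ gives
\[
m\le C\bigl(B+B^{2/3}\log m\bigr),
\]
and hence $B\ge m/C$. Thus one of the functions requires $WU\ge N^k/C$. We have $W\le CU^2$, and $U\le W$ after deleting neurons without outgoing weights. Both bounds follow.
\end{proof}

The remaining two proofs use one-sided directional derivatives, as does the depth lower bound in \cite{HuXu}.

\begin{proof}[Proof of (c)]
Take the mesh and the function $v$ given by (b) in dimension $d-1$ for the single activation ReLU. Form the pyramid over this mesh with apex $a$, and extend $v$ by $u_h(a)=0$. For $y$ in the base and $0\le t\le1$, we have $u_h(a+t(y-a))=t\,v(y)$.

Suppose that a network with $U$ neurons represents $u_h$, and differentiate it along this segment at $t=0^+$. If a neuron with activation $\tau$ has preactivation $g_0+tg_1+o(t)$, its output has derivative
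\[
\tau'_+(g_0)\,\sigma_1(g_1)-\tau'_-(g_0)\,\sigma_1(-g_1).
\]
The number $g_0$ does not depend on $y$. So $v$ is represented by a ReLU network with $2U$ neurons, and (b) applies.
\end{proof}

\begin{proof}[Proof of (d)]
Choose $u_h\in V_h^1$ whose gradient jumps across every facet shared by two elements. Generic nodal values have this property. A hyperplane contains at most $d$ vertices, and hence at most $d$ faces of dimension $d-2$. Suppose that the first layer has fewer than $c'/d$ neurons. Then one of the $c'$ faces, say $E$, has a relative interior point $x$ lying on none of their switching hyperplanes.

Near $x$, all second-layer preactivations are polynomials. The total contribution of the second-layer step neurons is continuous there, because $u_h$ and all other terms are. It takes finitely many values, so it is constant near $x$. The directional derivative $\psi(h)=u_h'(x;h)$ is therefore a linear function plus a combination of absolute values of linear functions. In particular, $\psi(h)-\psi(-h)$ is linear.

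Take a facet containing $E$. The function $\psi$ is not differentiable at any direction $h$ pointing from $x$ into the relative interior of this facet. It is then not differentiable at $-h$ either. These opposite directions fill an open subset of the hyperplane of directions of the facet. So a second facet containing $E$ lies in the same hyperplane as the first. The two facets together have $d+1$ vertices, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:con}

With one fixed, specially constructed Lipschitz activation and in fixed spatial dimension, the number of neurons needed to represent a Lagrange finite element space exactly has the order of the square root of its dimension. This holds for every degree and every conforming simplicial mesh. In dimension four and higher, no finite set of piecewise rational activations has this property. With the step function and ReLU powers, two hidden layers need order $c+\sqrt N$ neurons in the worst case when $d\ge2$.

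We do not know whether the depth in Theorem~\ref{thm:main} must grow with $d$, or whether piecewise polynomial activations can achieve the count $O_d(\sqrt{c+N})$ of Theorem~\ref{thm:const} on all meshes. It also remains to find the optimal neuron count when the weights are required to have moderate size.

\end{document}
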